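# On the goodness-of-fit theorem for neural network sieve estimators: an elementary proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit test of Shen, Jiang, Sakhanenko and Lu (2021) rests on a central limit theorem for the training error of a neural network sieve estimator. We show that this theorem is false as stated in every dimension $d\ge 3$, so it cannot be proved at full strength. For $d\le 2$, we give a short, elementary proof under exactly the original hypotheses. The same proof covers every $d\ge3$ once one exponent in the growth condition is raised from $1$ to $2-2/d$. Our counterexample shows that no smaller exponent suffices.

*Keywords:* Nonparametric least squares; Offset complexity; Overfitting

## 1. Introduction

Neural networks are widely used for regression, and it is natural to base significance tests on how well they fit the data. Such a test requires the limiting distribution of the training error. A network also fits part of the noise, so the main task is to show that this overfitting is negligible at the scale $n^{-1/2}$.

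Tests that compare nonparametric residual sums of squares were studied by Yatchew (1992), and Horel and Giesecke (2020) developed a derivative-based test for neural networks. Shen et al. (2023) obtained consistency and rates of convergence for the sieve considered here under a fixed design. Shen et al. (2022) studied a quasi-likelihood ratio test with fixed bounds on the weights. The closest work is Shen et al. (2021), whose main theorem allows those bounds to grow. Their argument uses Donsker classes and consistency of the estimator. We know of no other proof of that theorem and of no earlier correction.

We use their setting. The observations are i.i.d. pairs with
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $X_i$ has law $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$ and $f_0$ is continuous. The errors are independent of the covariates, with mean zero and variance $\sigma^2$. With $\psi(t)=(1+e^{-t})^{-1}$ and $r_n,V_n,M_n\uparrow\infty$, $V_n>4$, the sieve is
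$$\mathcal F_{r_n}=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\psi(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \max_j\sum_{i=0}^d|\gamma_{i,j}|\le M_n\Big\}.$$
It has $p_n=r_n(d+2)+1$ parameters. Let $\mathbb Q_n(f)=n^{-1}\sum_i(Y_i-f(X_i))^2$. The estimator $\hat f_n\in\mathcal F_{r_n}$ satisfies
$$\mathbb Q_n(\hat f_n)\le\inf_{f\in\mathcal F_{r_n}}\mathbb Q_n(f)+o_p(n^{-1}),$$
and $\pi_{r_n}f_0\in\mathcal F_{r_n}$ is a nonrandom approximation of $f_0$. With $\kappa=\operatorname{Var}[\epsilon^2]>0$, put
$$S_n=\sqrt{n/\kappa}\,\big[\mathbb Q_n(\hat f_n)-\sigma^2\big].$$
Theorem 4 of Shen et al. (2021), which we call *the original theorem*, asserts that $S_n\xrightarrow{d}\mathcal N(0,1)$ whenever
$$\mathbb E[\epsilon^4]<\infty,\qquad \|\pi_{r_n}f_0-f_0\|_{L_2(\mu)}=o(n^{-1/4}), \tag{1}$$
and
$$p_nV_n^4\log(V_np_n)=o(n). \tag{2}$$

Our aim is to prove this statement directly where it is true and to repair it elsewhere. The proof bounds a single expectation. It needs no Donsker theory, no entropy integral, and no consistency or rate theorem. Apart from textbook probability, its only outside input is the classical count of half-space dichotomies.

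Section 2 collects two elementary lemmas. Section 3 states the limit theorem, and Section 4 gives the counterexample. All proofs are in Appendix A.

*Notations:* For vectors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. We write $\boldsymbol f=(f(X_1),\dots,f(X_n))$ and $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)$. Positive constants $c,C$ depend only on $d$ and may change from line to line. $H(L)$ is the Shannon entropy of a discrete random variable $L$, with natural logarithms.

## 2. Preliminaries

**Definition 1.** A *cut* of $x_1,\dots,x_m\in\mathbb R^d$ is a vector $h\in\{0,1\}^m$ of the form $h_i=1\{\gamma^Tx_i+\gamma_0>0\}$.

By the Schläfli–Cover count (Cover, 1965), the number of cuts of any $m\ge1$ points is at most
$$2\sum_{i=0}^d\binom{m-1}{i}\le 2m^d. \tag{3}$$
The following refinement is known; see Chazelle and Welzl (1989) and, for general set systems, Haussler (1995). We include a geometric proof in the manner of the former.

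**Lemma 1.** *Let $0<\delta\le m$. A family of cuts of $m$ points whose pairwise squared distances exceed $\delta$ has at most $2(4dm/\delta)^d$ members.*

**Definition 2.** A random vector $z$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle z,u\rangle}\le e^{s^2|u|^2/2}$ for all $u$.

Such a vector is centered, and $\mathbb E|\langle z,u\rangle|^q\le C_q(s|u|)^q$ for $q\ge1$, with $C_q$ depending only on $q$. An example is $(\xi_ib_i)_i$, where the $\xi_i$ are independent uniform signs and the constants $b_i$ satisfy $|b_i|\le s$. The next lemma is also standard; compare Russo and Zou (2016) for part (ii).

**Lemma 2.**

(i) *If $L$ is integer-valued, then $H(L)\le3(\mathbb E|L|)^{1/2}$.*

(ii) *If $z$ is $s$-sub-Gaussian and $L$ is discrete, then $\mathbb E\big|\mathbb E[z\mid L]\big|^2\le2s^2H(L)$.*

## 3. Main results

For $z\in\mathbb R^n$, define
$$\Gamma(z)=\sup_{f\in\mathcal F_{r_n}}\big\{2\langle z,\boldsymbol f-\boldsymbol f_0\rangle-|\boldsymbol f-\boldsymbol f_0|^2\big\}.$$
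This is a convex function of $z$. Its expectation is an offset complexity in the sense of Liang et al. (2015). Expanding the square gives
$$n\mathbb Q_n(\hat f_n)=\sum_{i=1}^n\epsilon_i^2-\Gamma(\boldsymbol\epsilon)+o_p(1). \tag{4}$$
It therefore suffices to show that $\Gamma(\boldsymbol\epsilon)=o_p(\sqrt n)$. The number of hidden units and the size of the outer weights each give a bound.

**Lemma 3.** *Let $d,n\ge2$, fix $X_1,\dots,X_n$, and let $z$ be $s$-sub-Gaussian with $s>0$. Put $\beta=d/(2d+1)$.*

(i) *If $r_n,V_n\le n$, then $\mathbb E\Gamma(z)\le C(1+s^2r_n\log n)$.*

(ii) *If $z$ vanishes outside a fixed set of $m$ coordinates, then $\mathbb E\Gamma(z)\le Cs^2(mV_n^2/s^2)^\beta$.*

Part (i) is the finite-class argument of Liang et al. (2015), applied after rounding. The exponent in (ii) is familiar from work on convex hulls (Bousquet et al., 2002; Siegel and Xu, 2024). We derive it directly by adapting the entropy method of discrepancy theory, due to Beck and Spencer, in the chained form of Matoušek (1995).

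We apply (i) to the small errors and (ii) to the large errors, of which there are few. Grouping errors by size is the idea behind multiplier inequalities (van der Vaart and Wellner, 1996, Section 2.9).

**Theorem 4.** *Let $\bar d=\max(d,2)$. If (1) holds and*
$$\big[p_n\log(V_np_n)\big]^{2-2/\bar d}\,V_n^4=o(n), \tag{5}$$
*then $S_n\xrightarrow{d}\mathcal N(0,1)$.*

For $d\le2$, condition (5) is identical to (2), so this is the original theorem. In no dimension is a condition placed on $M_n$ or $\mu$.

**Remark 1.** The simulation in Section 4 of Shen et al. (2021) uses $r_n\asymp V_n\asymp n^{1/6}$. This choice satisfies (5) in every dimension.

**Remark 2.** Theorem 4 remains true if (5) is replaced by either of the following conditions:

(a) $V_n=o(n^{1/(4\bar d)})$, with $r_n$ arbitrary;

(b) the errors are sub-Gaussian, $r_n\log n=o(\sqrt n)$ and $V_n\le n$.

## 4. A counterexample

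The main text of Shen et al. (2021) shows that the loss class is Donsker for each fixed $n$. It then invokes an equicontinuity lemma for one fixed Donsker class, although the class changes with $n$. We have not consulted their supplementary proofs, but the example below shows that this gap cannot be closed.

Regressing standard Gaussian noise on $r$ linearly independent vectors lowers the residual sum of squares by about $r$. This destroys the limit when $r\gg\sqrt n$. We thus need $r$ hidden units whose regression coefficients obey the bound $V_n$, and the next lemma supplies them.

Call a cut of $X_1,\dots,X_n$ *clear* if it can be written as $h_i=1\{u^TX_i>b\}$ with $|u|=1$, $|b|\le d$ and $\min_i|u^TX_i-b|\ge n^{-2}$.

**Lemma 5.** *Let $d\ge2$, let the $X_i$ be uniform on $[0,1]^d$, and put $r=\lceil\sqrt n\log n\rceil$. With probability tending to one, for every subspace $W\subset\mathbb R^n$ of dimension less than $r$ there is a clear cut $h$ with $\operatorname{dist}(h,W)^2\ge cnr^{-1/d}$.*

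This is an empirical analogue of a width bound of Siegel and Xu (2024). Its proof averages over half-spaces, as in Alexander (1990), and uses the integral formula for Euclidean distance from Schoenberg (1938).

**Theorem 6.** *Let $d\ge2$, $f_0=0$ and $\epsilon\sim\mathcal N(0,1)$, and let $X$ be uniform on $[0,1]^d$. If*
$$r_n\ge\sqrt n\log n,\qquad V_n\ge n^{1/(4d)}\log^2n,\qquad M_n\ge n^4,$$
*then $S_n\to-\infty$ in probability.*

In this model (1) holds with $\pi_{r_n}f_0=0$. For $n\ge2$, take
$$r_n=\lceil\sqrt n\log n\rceil,\qquad V_n=5+n^{1/(4d)}\log^2n,\qquad M_n=n^4. \tag{6}$$
Then $p_nV_n^4\log(V_np_n)=O(n^{1/2+1/d}\log^{10}n)$, which is $o(n)$ for $d\ge3$. **The original theorem is therefore false for every $d\ge3$.**

More generally, (6) gives $[p_n\log(V_np_n)]^aV_n^4=o(n)$ for every $a<2-2/d$. Hence the exponent in (5) cannot be lowered for any $d\ge2$. Theorem 6 also shows that, for $d\ge2$, the thresholds $n^{1/(4d)}$ and $\sqrt n$ in Remark 2 are sharp up to logarithmic factors.

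These results carry over to the goodness-of-fit test. Split the sample into equal halves. Let $Q^{(0)}$ be the training error on the first half with the tested covariates omitted, and let $Q^{(1)}$ be that on the second half with all covariates included. Both fits use the sieve for sample size $n/2$. For a consistent estimator $\hat\kappa$ of $\kappa$, put
$$T=\sqrt{n/(2\hat\kappa)}\,\big(Q^{(0)}-Q^{(1)}\big).$$

**Corollary 7.** *Suppose that $f_0$ does not depend on the tested covariates.*

(i) *If both fits satisfy (1) and (5), then $T\xrightarrow{d}\mathcal N(0,2)$.*

(ii) *In the model of Theorem 6 with $d=3$, one tested covariate and the choice (6), both fits satisfy (1) and (2), but $T\to+\infty$ in probability. The type I error then tends to one.*

## 5. Conclusion

The limit theorem for the training error reduces to the identity (4) and two elementary bounds on overfitting. These prove the original theorem for one or two covariates. With more covariates the original growth condition is insufficient, and (5) repairs it with the smallest possible exponent. The counterexample uses the freedom in $M_n$ that the original theorem allows. We have not determined which restrictions on $M_n$ would make (2) sufficient for $d\ge3$.

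## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $k=\lfloor\delta/(2d)\rfloor$. If $k=0$, use (3). Otherwise $k\ge\delta/(4d)$ and $m\ge2dk$.

Put $v_i=(1,X_i)\in\mathbb R^{d+1}$, where $X_1,\dots,X_m$ are the given points. Represent each cut by a unit vector $\theta$ with $h_i=1\{\langle\theta,v_i\rangle>0\}$ and all $\langle\theta,v_i\rangle\ne0$. Perturb the $v_i$, preserving these finitely many signs, so that any $d+1$ of them are linearly independent.

Starting at $\theta$, repeat the following step $d$ times. Within the subspace orthogonal to the $v_i$ already selected, move along a generic half circle from the current point towards its antipode. The unselected $v_i$ define pairwise nonproportional linear forms on this subspace, so the half circle crosses all their kernels, one at a time. Stop at any one of the first $k$ crossings, and select the corresponding $v_i$.

Each cut thus produces $k^d$ distinct pairs, consisting of an ordered $d$-tuple of selected vectors and a unit vector orthogonal to them. There are at most $2m^d$ such pairs in all. The signs of the $\langle\cdot,v_i\rangle$ at the start and at the end of a walk differ in at most $dk$ places. Cuts that differ in more than $\delta\ge2dk$ places therefore share no pair, and the family has at most $2(m/k)^d$ members. ∎

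### A.2. Proof of Lemma 2

(i) For $t>0$, Gibbs' inequality gives
$$H(L)\le t\,\mathbb E|L|+\log\sum_{k\in\mathbb Z}e^{-t|k|}\le t\,\mathbb E|L|+2/t.$$
Minimize over $t$.

(ii) Let $B=\{L=l\}$ have positive probability, and put $w=\mathbb E[z\mid B]$. By Jensen's inequality,
$$e^{|w|^2/s^2}\le\mathbb E\big[e^{\langle z,w\rangle/s^2}\mid B\big]\le e^{|w|^2/(2s^2)}/\mathbb P(B).$$
Hence $|w|^2\le2s^2\log(1/\mathbb P(B))$. Average over $l$. ∎

### A.3. Proof of Lemma 3

(i) Let $N=3n^2$. Round each $\alpha_j$ towards zero to a multiple of $1/N$, and replace $\psi(t)$ by
$$N^{-1}\#\{1\le l<N:\ t>\psi^{-1}(l/N)\}.$$
Each coordinate of $\boldsymbol f$ moves by at most $(V_n+r_n+1)/N\le1/n$. The values of a rounded hidden unit are determined by a cut of the points $(X_i,\psi^{-1}(l/N))\in\mathbb R^{d+1}$. By (3), the rounded vectors, with $\boldsymbol f_0$ subtracted, form a set $G$ with
$$\#G\le[2(nN)^{d+1}]^{r_n}(2nN+1)^{r_n+1}\le n^{Cr_n}.$$
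Since $|a|^2\ge|g|^2/2-|a-g|^2$ for all vectors $a,g$,
$$\Gamma(z)\le\max_{g\in G}Z_g+2|z|/\sqrt n+1,\qquad Z_g=2\langle z,g\rangle-|g|^2/2.$$
Sub-Gaussianity gives $\mathbb Ee^{Z_g/(4s^2)}\le1$, so $\mathbb E\max_gZ_g\le4s^2\log\#G$ by Jensen's inequality. Finally, $\mathbb E|z|/\sqrt n\le Cs\le C(1+s^2)$.

(ii) The case $m=0$ is clear, because $\Gamma(0)\le0$. Otherwise, consider the cuts of the $m$ relevant points, extended by zeros to $\mathbb R^n$. On these points the constant $1$ is a cut. Each hidden unit is an average of cuts, because $\psi(t)=\int_0^11\{t>\psi^{-1}(y)\}\,dy$. For any $w$ supported on the same coordinates, the inequality $2\langle w,g\rangle-|g|^2\le|w|^2$ therefore gives
$$\Gamma(z)\le|w|^2+2V_n\max_{h\text{ cut}}|\langle z-w,h\rangle|-2\langle z-w,\boldsymbol f_0\rangle. \tag{7}$$
We take $w$ to be the conditional mean of $z$ given some rounded linear measurements.

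Let $\mathcal C_0=\{0\}$. For $j\ge1$, let $\mathcal C_j$ be a maximal family of cuts with pairwise squared distances exceeding $m2^{-j}$. Stop at the first $j$ with $2^j>m$, when $\mathcal C_j$ contains all cuts. Subtract from each member of $\mathcal C_j$ a nearest member of $\mathcal C_{j-1}$, and call the set of differences $U_j$. Every cut is a sum of one vector from each $U_j$. By Lemma 1 and maximality,
$$\#U_j\le C2^{jd},\qquad |u|^2\le2m2^{-j}\quad(u\in U_j).$$

Fix $J\in\mathbb R$ and put $\lambda_j=s\sqrt m\,2^{-J/2-|j-J|/4}$. For $u\in U_j$, let $L_{j,u}$ be $\langle z,u\rangle/\lambda_j$ rounded towards zero to an integer. Let $L$ be the list of all these integers, and set $w=\mathbb E[z\mid L]$.

The value of $L_{j,u}$ confines $\langle z,u\rangle$ to an interval of length at most $2\lambda_j$, and its conditional mean $\langle w,u\rangle$ lies in the same interval. Thus
$$\max_h|\langle z-w,h\rangle|\le2\sum_j\lambda_j\le Cs\sqrt m\,2^{-J/2}. \tag{8}$$

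For every $q\ge1$ we have $|L_{j,u}|\le|\langle z,u\rangle/\lambda_j|^q$. Take $q=1$ for $j\le J$ and $q=8(d+1)$ for $j>J$. Lemma 2(i) and the sub-Gaussian moment bound give
$$H(L_{j,u})\le\begin{cases}C2^{3(J-j)/8},&j\le J,\\ C2^{-(d+1)(j-J)},&j>J.\end{cases}$$
In both cases $\sum_{u\in U_j}H(L_{j,u})\le C2^{Jd-|j-J|}$. Subadditivity of entropy yields $H(L)\le C2^{Jd}$, so $\mathbb E|w|^2\le Cs^22^{Jd}$ by Lemma 2(ii).

The last term of (7) has mean zero. Together with (8), this gives
$$\mathbb E\Gamma(z)\le C\big(s^22^{Jd}+sV_n\sqrt m\,2^{-J/2}\big).$$
Choose $J$ so that $2^{J(2d+1)}=mV_n^2/s^2$. ∎

### A.4. Proof of Theorem 4 and Remark 2

If $d=1$, append a zero coordinate to the covariates. This leaves $\Gamma$ unchanged, so we may assume $d=\bar d\ge2$. Put $R=r_n\log n$. Condition (5) implies
$$R^{2-2/d}V_n^4=o(n). \tag{9}$$
Indeed, if $V_np_n\le n^{1/8}$, the left side is $O(\sqrt n\log^2n)$, and otherwise $\log n\le8\log(V_np_n)$. In particular, $r_n,V_n\le n$ for large $n$.

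**Step 1. Symmetrization.** Let $\boldsymbol\epsilon'$ be an independent copy of $\boldsymbol\epsilon$, let $a_i=|\epsilon_i-\epsilon_i'|$, and let $\xi_i$ be independent uniform signs. By convexity and symmetry,
$$\mathbb E\Gamma(\boldsymbol\epsilon)\le\mathbb E\Gamma(\boldsymbol\epsilon-\boldsymbol\epsilon')=\mathbb E\Gamma(z),\qquad z=(\xi_ia_i)_i.$$
Condition on the $X_i$ and the $a_i$, and put $A=\sum_ia_i^4$. If $A=0$, then $\Gamma(z)\le0$, so suppose $A>0$.

**Step 2. Splitting the errors by size.** For $\tau>0$, let
$$I_0=\{i:a_i\le\tau\},\qquad I_l=\{i:2^{l-1}\tau<a_i\le2^l\tau\}\quad(l\ge1).$$
Let $z^{(l)}$ equal $2^{l+1}z$ on $I_l$ and zero elsewhere. Then $z=\sum_{l\ge0}2^{-l-1}z^{(l)}$ is a convex combination, and $z^{(l)}$ is $2^{2l+1}\tau$-sub-Gaussian. For $l\ge1$ we have $\#I_l\le A/(2^{l-1}\tau)^4$.

Apply Lemma 3(i) to $z^{(0)}$ and Lemma 3(ii) to the other terms:
$$\mathbb E_\xi\Gamma(z)\le\sum_{l\ge0}2^{-l-1}\mathbb E_\xi\Gamma(z^{(l)})\le C(1+\tau^2R)+C\tau^2\Big(\frac{AV_n^2}{\tau^6}\Big)^{\beta}\sum_{l\ge1}2^{(3-8\beta)l}.$$
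The series converges because $\beta\ge2/5$. Choosing $\tau^6=AV_n^2R^{-1/\beta}$ gives
$$\mathbb E_\xi\Gamma(z)\le C+C\big(AV_n^2R^{1-1/d}\big)^{1/3}.$$
Since $\mathbb EA\le16n\mathbb E[\epsilon^4]$, Jensen's inequality and (9) yield
$$\mathbb E\Gamma(\boldsymbol\epsilon)\le C+C\big(n\,\mathbb E[\epsilon^4]\,V_n^2R^{1-1/d}\big)^{1/3}=o(\sqrt n). \tag{10}$$

**Step 3. The limit.** Let $g=\pi_{r_n}f_0-f_0$ and $D=2\langle\boldsymbol\epsilon,\boldsymbol g\rangle-|\boldsymbol g|^2$. Then $\Gamma(\boldsymbol\epsilon)\ge D$, and by (1),
$$\mathbb E|D|\le2\sigma\sqrt n\,\|g\|_{L_2(\mu)}+n\|g\|_{L_2(\mu)}^2=o(\sqrt n).$$
Hence $\mathbb E|\Gamma(\boldsymbol\epsilon)|\le\mathbb E\Gamma(\boldsymbol\epsilon)+2\mathbb E|D|=o(\sqrt n)$. By (4),
$$S_n=(n\kappa)^{-1/2}\sum_{i=1}^n(\epsilon_i^2-\sigma^2)+o_p(1),$$
and the classical central limit theorem proves Theorem 4.

For Remark 2, only (10) needs to be replaced. Under (a), take $\tau=1$ and use Lemma 3(ii) for $z^{(0)}$ as well. This bounds $\mathbb E\Gamma(\boldsymbol\epsilon)$ by $O((nV_n^2)^\beta)=o(\sqrt n)$. Under (b), apply Lemma 3(i) directly to $\boldsymbol\epsilon$. ∎

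### A.5. Proof of Lemma 5

Fix an integer $B\ge2$, depending only on $d$, such that
$$\sum_{a\in\mathbb Z^d\setminus\{0\}}e^{-(B-1)^2|a|^2}\le\tfrac12e^{-2d}.$$
Let $K=\lceil(2r)^{1/d}\rceil$, $\ell=1/(BK)$ and $q=\lceil n\ell^d/2\rceil$. Then $\ell\asymp r^{-1/d}$ and $q\asymp n/r$. Consider the cubes $\ell(Ba+[0,1]^d)\subset[0,1]^d$ for $a\in\{0,\dots,K-1\}^d$. By Chernoff's bound, each contains at least $q$ sample points, except with probability at most $K^de^{-n\ell^d/8}\to0$.

Fix such a sample, and choose a group of $q$ points in each cube. Let $E\subset\mathbb R^n$ be the space of vectors that are constant on each group and zero elsewhere. Its dimension is $K^d\ge2r$.

For $t>0$, put $\Phi_t(z)=\sum_{i,j}z_iz_je^{-t|X_i-X_j|^2}$. This is nonnegative because the Gaussian kernel is positive semidefinite. Points in one cube are at distance at most $\sqrt d\,\ell$. Points in cubes $a\ne a'$ are at distance at least $(B-1)\ell|a-a'|$. If $z\in E$ has group values $y_a$ and $\ell^{-2}\le t\le2\ell^{-2}$, it follows that
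$$\Phi_t(z)\ge q^2\Big(e^{-2d}\sum_ay_a^2-\sum_{a\ne a'}|y_ay_{a'}|e^{-(B-1)^2|a-a'|^2}\Big)\ge\tfrac12e^{-2d}q|z|^2. \tag{11}$$
The last step uses $2|y_ay_{a'}|\le y_a^2+y_{a'}^2$ and $|z|^2=q\sum_ay_a^2$.

Now draw $u$ uniformly from the unit sphere and, independently, $b$ uniformly from $[-d,d]$. Let $h_i=1\{u^TX_i>b\}$. For constants $c_1,c_2>0$ depending only on $d$,
$$\mathbb E_h(h_i-h_j)^2=c_1|X_i-X_j|=c_2\int_0^\infty\big(1-e^{-t|X_i-X_j|^2}\big)t^{-3/2}\,dt.$$
If $\sum_iz_i=0$, then $\langle z,h\rangle^2=-\frac12\sum_{i,j}z_iz_j(h_i-h_j)^2$. For such $z\in E$, (11) gives
$$\mathbb E_h\langle z,h\rangle^2=\frac{c_2}2\int_0^\infty\Phi_t(z)t^{-3/2}\,dt\ge c\,\ell q|z|^2.$$

If $\dim W<r$, then $E$ contains $r$ orthonormal vectors that are orthogonal to $W$ and to $(1,\dots,1)$. Bessel's inequality gives
$$\mathbb E_h\operatorname{dist}(h,W)^2\ge c\,r\ell q\ge cnr^{-1/d}.$$
The cut $h$ fails to be clear with probability at most $1/n$, and $\operatorname{dist}(h,W)^2\le n$ always. Cuts that are not clear thus contribute at most $1$ to the expectation. Since $nr^{-1/d}\to\infty$, the lemma follows. ∎

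### A.6. Proof of Theorem 6

Condition on a design satisfying the conclusion of Lemma 5. Using a rule that depends only on the design, choose clear cuts $h^{(1)},\dots,h^{(r)}$ that span a parallelepiped of maximal $r$-dimensional volume. This is the classical construction of an Auerbach basis. Repeated use of Lemma 5 shows that the volume is positive.

Let $\Delta_j$ be the distance from $h^{(j)}$ to the span of the other chosen cuts. By maximality, no clear cut is farther from that span. Hence $\Delta_j^2\ge cnr^{-1/d}$ for every $j$.

Regress $(Y_i)_i=\boldsymbol\epsilon$ on these $r$ vectors by ordinary least squares. The residual sum of squares, RSS, has law $\chi^2_{n-r}$. The $j$th coefficient $\hat\alpha_j$ has law $\mathcal N(0,\Delta_j^{-2})$. Therefore
$$\mathbb E\sum_{j=1}^r|\hat\alpha_j|\le Cr^{1+1/(2d)}n^{-1/2}=o\big(n^{1/(4d)}\log^2n\big).$$
By Markov's inequality, $\sum_j|\hat\alpha_j|\le n^{1/(4d)}\log^2n\le V_n$ with probability tending to one.

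On this event, let $(u_j,b_j)$ represent the clear cut $h^{(j)}$, and put
$$f(x)=\sum_{j=1}^r\hat\alpha_j\,\psi\big(n^3(u_j^Tx-b_j)\big).$$
We have $r\le r_n$, and the inner weights of each unit have absolute sum at most $2dn^3\le M_n$ for large $n$. Thus $f\in\mathcal F_{r_n}$.

At every sample point, each unit differs from its cut by at most $e^{-n}$. The fitted values therefore change by at most $e^{-n}n^{1/(4d)}\log^2n$, and $n\mathbb Q_n(f)=\mathrm{RSS}+o_p(1)$. All these bounds are uniform over the designs under consideration. Consequently,
$$n\mathbb Q_n(\hat f_n)\le\mathrm{RSS}+o_p(1)=n-r+O_p(\sqrt n).$$
Since $\sigma^2=1$ and $\kappa=2$, we obtain $S_n\le-(\log n)/\sqrt2+O_p(1)$. ∎

### A.7. Proof of Corollary 7

We have $T=\sqrt{\kappa/\hat\kappa}\,(S^{(0)}-S^{(1)})$, where $S^{(0)}$ and $S^{(1)}$ are the statistics $S_{n/2}$ of the two independent halves. In (i), both converge to $\mathcal N(0,1)$ by Theorem 4, and Slutsky's theorem applies. In (ii), the reduced model has two covariates, so $S^{(0)}=O_p(1)$ by Theorem 4, while $S^{(1)}\to-\infty$ in probability by Theorem 6. ∎
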